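# Fitting Only the Bias of the Trust Region Schrödinger Bridge Sampler Takes $\exp(\Theta(d^{1/3}))$ Samples on Narrow Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Trust Region Schrödinger Bridge Sampler (TR-SBS) takes small steps to keep its importance weights from degenerating. Its convergence guarantee assumes exact updates. We determine the cost of sampling error for isotropic Gaussian marginals in dimension $d$, when only the output bias of the forward control is fitted from samples and everything else is exact. If the target variance is at or above an explicit threshold, polynomially many samples suffice to learn the bridge. Below the threshold, the required number is $\exp((\rho_*+o(1))d^{1/3})$, with an explicit constant $\rho_*$. The lower bound holds for every adaptive choice of step sizes, and a slowly growing trust region attains it. We also study the modified anchor that TR-SBS uses for molecules. On warm-started one-dimensional Gaussian problems, even with exact regressions, its iteration count is not bounded in terms of the radius and the initial divergence.

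## 1 Introduction

Consider the task of drawing samples from a density $p_{\rm target}\propto e^{-\mathcal E}$ on $\mathbb R^d$. Schrödinger bridge samplers learn a diffusion that carries a prior to this density at minimal control cost. Koshizuka et al. [1] compute the diffusion by trust region iterative proportional fitting (TR-IPF), in which consecutive path measures differ by at most $\varepsilon$ in Kullback-Leibler (KL) divergence. At leading order, they bound the error after $I$ steps by $D\sqrt M/(I\sqrt{2\varepsilon})$. Here $D$ is the initial divergence and $M$ bounds the variance of the log-weights.

Their algorithm, TR-SBS, learns each step by an importance-weighted regression. Importance sampling across a divergence $\varepsilon$ needs about $e^{\varepsilon}$ samples [7], so a constant radius suggests a cost polynomial in $d$. The analysis of learned updates and of adaptive radii is left open in [1, Section 5].

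We show that the polynomial cost fails on Gaussian problems, even if the regression has to find only a constant vector. Each small step multiplies the errors of earlier regressions by a factor that can exceed one. A run has about $\sqrt{d/\varepsilon}$ steps, so these errors must be of size $\exp(-c\sqrt{d/\varepsilon})$. Larger steps reduce the amplification but degrade the weights. The two requirements balance at $\varepsilon\asymp d^{1/3}$.

Our contributions, all for isotropic Gaussian marginals, are:

1. We reduce TR-SBS with errors in the output bias to an exact recursion (Proposition 3.1). For narrow targets, one error of size $e^{-c\sqrt d}$ makes it diverge (Proposition 3.2).
2. We determine the sample complexity of fitting this bias, optimized over all adaptive step sizes. For narrow targets it is $\exp((\rho_*+o(1))d^{1/3})$ (Theorem 3.3).
3. We show that the modified anchor of [1] loses the rate of TR-IPF, and that every proper mixture of the two anchors can diverge. These examples use a warm start and have no sampling error (Proposition 3.4).

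### 1.1 Related work

TR-SBS combines path space trust regions [2], the mirror descent view of IPF [3], and the matching losses of adjoint sampling [4, 5]. Blessing et al. [6] report instabilities of unweighted matching iterations and propose damping. Closest to our work is the informal observation in [1, Appendix B.4] that regression errors may accumulate over many small steps. We quantify this effect and show that the step size cannot remove it. Sharp rates for Sinkhorn's algorithm, such as [8], count exact iterations and do not address it.

For sequential Monte Carlo, tempering can replace the exponential cost of importance sampling by a polynomial one [9]. See [10] for its connection with mirror descent. Known lower bounds for importance sampling [7, 11] concern a single reweighting step, and tempering avoids them. The exponent $d^{1/3}$ also appears in [11], in a sufficient condition for collapse in one step. Here it is the optimum over all multi-step schedules. We know of no earlier superpolynomial lower bound for a weighted matching sampler that covers every step size rule.

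Our estimate of the effective sample size is the standard free energy calculation for the random energy model [12, 13].

## 2 Trust region Schrödinger bridge sampling

Let $\mathbb P^u$ be the law of
$$dX_t=u(X_t,t)\,dt+d\mathsf W_t,\qquad X_0\sim p_{\rm prior},\qquad t\in[0,1],$$
and let $\mathbb P^*$ be the Schrödinger bridge. We measure the path error and the terminal error by
$$\mathcal D(u)=D_{\rm KL}(\mathbb P^u|\mathbb P^*),\qquad F(u)=D_{\rm KL}(\mathbb P^u_1|p_{\rm target})\le \mathcal D(u).$$
For a path measure $\mathbb Q$, let $\mathcal R\mathbb Q$ be the measure obtained by joining its endpoints with Brownian bridges.

### 2.1 Exact updates

One iteration of TR-SBS [1, Section 3] has three parts.

**Backward matching.** Set $v_i(x,t)=\mathbb E_{\mathcal R\mathbb P^{u_i}}[(X_0-X_t)/t\mid X_t=x]$. Let $\overleftarrow{\mathbb P}^{v_i}$ be the reverse-time diffusion with this control, started from $p_{\rm target}$. Put $w_i=d\overleftarrow{\mathbb P}^{v_i}/d\mathbb P^{u_i}$.

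**Reweighting.** For a step size $\gamma_i\in[0,1]$, define $\mathbb Q_i$ and $K_i$ by
$$W=\frac{d\mathbb Q_i}{d\mathbb P^{u_i}}=\frac{w_i^{\gamma_i}}{\mathbb E[w_i^{\gamma_i}\mid X_0]},\qquad K_i=D_{\rm KL}(\mathbb Q_i|\mathbb P^{u_i}).$$
The *trust region rule* takes the largest $\gamma_i\le1$ with $K_i\le\varepsilon$.

**Forward matching.** With the regression target
$$Y_i(y)=(1-\gamma_i)\,u_i(y,1)-\gamma_i\big(v_i(y,1)+\nabla\mathcal E(y)\big),\tag{1}$$
set $\bar u_{i+1}(x,t)=\mathbb E_{\mathcal R\mathbb Q_i}[Y_i(X_1)\mid X_t=x]$.

Starting from $u_0=0$ and taking $u_{i+1}=\bar u_{i+1}$ gives TR-IPF.

### 2.2 Learned updates

In *bias-fitted TR-SBS*, step $i$ draws $N_i$ fresh paths $X^k\sim\mathbb P^{u_i}$, with exact weights $W_k$. It joins the endpoints of each path by an independent Brownian bridge $\widetilde X^k$. It then minimizes the empirical matching loss
$$\sum_{k=1}^{N_i}W_k\int_0^1\big|u(\widetilde X^k_t,t)-Y_i(X_1^k)\big|^2dt\quad\text{over}\quad u\in\{\bar u_{i+1}+\xi:\ \xi\in\mathbb R^d\}.\tag{2}$$
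We write the minimizer as $u_{i+1}=\bar u_{i+1}+\xi_i$. The regression class contains the exact update and has only $d$ parameters. The backward step is exact, and there is no discretization or optimization error.

A *schedule* is any rule that chooses $\gamma_i$ and $N_i$ from the past and from independent randomness, before batch $i$ is drawn. This includes adaptive radii, lower bounds on the step size, and step sizes estimated from a separate batch as in [1].

## 3 Limits of learned trust region updates

From now on,
$$p_{\rm prior}=\mathcal N(0,s_0I_d),\qquad p_{\rm target}=\mathcal N(0,s_1I_d),\qquad s_0,s_1>0.$$
All proofs are in Appendix A.

### 3.1 An exact recursion

For $a>-1$, write $n=1+a$ and define
$$B(a)=\frac{n\log n}{a},\quad \Lambda(a)=B(a)-1,\quad S(a)=\frac{s_0}{n^2}+\frac1n,\quad g(a)=\frac1{s_1}-\frac1{S(a)},\quad\omega(a)=\frac{n}{n+s_0},$$
with $B(0)=1$. With $\tau=1-t$ and $m,z\in\mathbb R^d$, consider the controls
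$$u^{a,m,z}(x,t)=\frac{m-B(a)z-ax}{1+a\tau}+z .$$
For $z=0$, this is the $h$-transform of Brownian motion with terminal function $\exp(m\cdot y-a|y|^2/2)$. The vector $z$ measures the departure from such transforms. The Schrödinger bridge has control $u^{a^*,0,0}$, where $S(a^*)=s_1$.

**Proposition 3.1 (Exact recursion).** *If $u_i=u^{a_i,m_i,z_i}$ and $\xi_i\in\mathbb R^d$, then $\bar u_{i+1}+\xi_i=u^{a_{i+1},m_{i+1},z_{i+1}}$, where*
$$\begin{aligned}
a_{i+1}&=a_i+\gamma_i g(a_i),\\
z_{i+1}&=-(1-\gamma_i)\Lambda(a_i)\,z_i+\xi_i,\\
m_{i+1}&=(1-\gamma_i\omega(a_i))\,m_i+B(a_{i+1})\,z_{i+1}.
\end{aligned}\tag{3}$$

A unit step erases $z_i$, whereas a small step multiplies it by about $-\Lambda(a_i)$. The function $\Lambda$ is increasing and equals one at $a_c\approx3.92$. We call the target *narrow* if $a^*>a_c$, that is, if
$$s_1<S(a_c)\approx0.203+0.041\,s_0.$$
For a narrow target, put
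$$\mathcal C=\int_{a_c}^{a^*}j(a)\log\Lambda(a)\,da,\qquad j(a)=\Big(\frac1{4n^2}+\frac{s_0}{2n^3}\Big)^{1/2}.\tag{4}$$
Up to a factor $\sqrt{2d}$, the function $j$ is the Fisher-Rao speed of the curve of exact iterates.

**Proposition 3.2 (One small error causes divergence).** *Fix $s_0,s_1$ with a narrow target, $\varepsilon>0$ and $\eta\in(0,\mathcal C)$. Run (3) from $u_0=0$ with the trust region rule. For all large $d$ there is an index $l$ with the following property. If $\xi_i=0$ for $i\ne l$ and*
$$|\xi_l|\ge\exp\big(-(\mathcal C-\eta)\sqrt{d/\varepsilon}\big),$$
*then $F(u_i)\to\infty$ and $\sum_i\gamma_i<\infty$.*

The trust region reacts to the growing error by shrinking $\gamma_i$. By (3), this removes the only damping of $z_i$.

### 3.2 Sample complexity

Our main result concerns the errors produced by the regression (2).

**Theorem 3.3 (Sharp sample complexity).** *Fix $s_0>0$ and $0<s_1<1+s_0$. Consider bias-fitted TR-SBS started from $u_0=0$, as $d\to\infty$. For a narrow target, let*
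$$\rho_*=(4\mathcal C)^{2/3}.$$

1. *Let the target be narrow and $0<\rho<\rho_*$. There is $c>0$ such that the following holds uniformly over all schedules with $N_i\le\exp(\rho d^{1/3})$. With probability $1-o(1)$,*
$$\mathcal D(u_i)\ge c\,d^{2/3}\quad\text{and}\quad\max\{F(u_{i-1}),F(u_i)\}\ge c\,d^{2/3}\qquad\text{for all }1\le i\le \exp(\rho d^{1/3}).$$
2. *Let the target be narrow and $\rho>\rho_*$. There is a deterministic schedule with $I=O(d^{1/3})$ and $N_i=\lceil\exp(\rho d^{1/3})\rceil$ for which $\mathcal D(u_I)\to0$ in probability.*
3. *If the target is not narrow, there is a deterministic schedule with $I=O(\sqrt d)$ and $N_i=d^{10}$ for which $\mathcal D(u_I)\to0$ in probability.*

For a narrow target, the optimal total number of samples is therefore $\exp((\rho_*+o(1))d^{1/3})$. We have not optimized the polynomial in statement 3.

**The constant.** Let $r=\log N$. A step with divergence $K=xr$ adds an error of size $e^{-r\psi(x)+o(r)}$, where
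$$\psi(x)=\max_{1\le p\le2}\Big\{1-\frac1p-(p-1)x\Big\}=\begin{cases}\frac12-x,&x\le\frac14,\\ (1-\sqrt x)_+^2,&x\ge\frac14.\end{cases}\tag{5}$$
Let $\chi:[0,\frac12]\to[0,1]$ be the inverse of $\psi|_{[0,1]}$, extended by zero beyond $\frac12$. If the accumulated error is $e^{-ry}$, the longest step that adds no larger error has divergence $r\chi(y)$. The factor $4$ in $\rho_*$ comes from
$$\int_0^{1/2}\sqrt{\chi(y)}\,dy=\frac16+\frac1{12}=\frac14.\tag{6}$$

**The schedule.** The schedule in statement 2 uses radii of order $d^{1/3}$ and enlarges them as the error grows. It ends with unit steps.

### 3.3 Changing the anchor

For molecular targets, [1, Appendix A.10] replaces the anchor $u_i(X_1,1)$ in (1) by $u_i(X_t,t)$. The bridge remains a fixed point, but no rate is given there. We consider all mixtures
$$\theta\,u_i(X_1,1)+(1-\theta)\,u_i(X_t,t),\qquad\theta\in[0,1].$$
Thus $\theta=1$ is the original anchor and $\theta=0$ is the modified one.

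**Proposition 3.4 (Other anchors lose the rate).** *Let $d=1$, $s_0=n$, $s_1=2/n$ and $u_0=u^{n-1,\,2\sqrt n,\,0}$, so that $F(u_0)=1$ and $D_{\rm KL}(\mathbb P^*|\mathbb P^{u_0})=2$. Use exact regressions and the trust region rule with $0<\varepsilon\le1/8$. Let $I$ be the first index with $F(u_I)\le1/4$.*

1. *If $\theta=1$, then $I\le\lceil(2\varepsilon)^{-1/2}\rceil$ for every $n>0$.*
2. *If $0<\theta<1$ and $n$ is large enough, depending only on $\theta$, then $F(u_i)\to\infty$.*
3. *If $\theta=0$ and $n$ is large enough, depending on $\varepsilon$, then $I\ge\sqrt n/(48\log n)$.*
4. *If $\theta=0$ and $n$ is small enough, depending on $\varepsilon$, then $I\ge1/(6\varepsilon)$. In this case $\operatorname{Var}(\log w_i)\le3$ and the constraint is active for all $i<I$.*

By statement 4, the $O(\varepsilon^{-1/2})$ iteration count of [1] does not extend to the modified anchor, even when its variance assumption holds.

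## 4 Conclusion and limitations

On narrow Gaussian targets, small steps amplify the regression errors of TR-SBS and large steps create them. With a fitted bias, the best compromise costs $\exp((\rho_*+o(1))d^{1/3})$ samples. Hence no polynomial guarantee for learned updates can hold for all well-specified regression classes, whatever the radius schedule.

The lower bound concerns this algorithm, since Gaussian bridges are easy to compute by other means. It assumes the regression class (2), fresh batches and unclipped weights. We do not claim it for every neural parametrization. Proposition 3.4 uses warm starts and does not determine the sample complexity of the modified anchor.

## A Proofs

### A.1 Notation

For a single step we drop the index and write $a'=a_{i+1}$, $n'=1+a'$ and $\hat m=(1-\gamma\omega(a))m$. Let $\mathbb P^{a,m}$ be the law with control $u^{a,m,0}$. Define
$$H(a)=\int_0^1\Big(1-\frac{B(a)}{1+a\tau}\Big)^2d\tau=1-\frac{B(a)^2}{n},\qquad \kappa(a,a')=\frac12\Big(\frac n{n'}-1-\log\frac n{n'}\Big)+\frac{s_0(n'-n)^2}{2nn'^2}.$$
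Note that $H(a)>0$ for $a\neq0$. Constants $c,C$ may change between lines. They do not depend on $d$, the state or the schedule.

### A.2 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.*

**Part 1: The path measure.** Under $\mathbb P^{a,m}$,
$$X_1\mid X_0\sim\mathcal N\Big(\frac{X_0+m}{n},\frac{I_d}{n}\Big),\qquad\mathbb E[X_1\mid X_t=x]=\frac{x+m\tau}{1+a\tau}.\tag{7}$$
Moreover, $X_t-\tau X_0-tX_1$ is a standard Brownian bridge independent of the endpoints.

Drive the equations for $u^{a,m,z}$ and $u^{a,m,0}$ with the same noise and initial value. Their difference is a deterministic path $\phi$ with $\phi(0)=0$ and
$$\phi(1)=z\int_0^1\Big(1-\frac{B}{1+a\tau}\Big)\frac{d\tau}{1+a\tau}=z\Big(\frac Bn-\frac Bn\Big)=0.$$
So $\mathbb P^u$ has the endpoints of $\mathbb P^{a,m}$ and an independent bridge shifted by $\phi$. In particular, $\mathcal R\mathbb P^u=\mathbb P^{a,m}$. Computing $D_{\rm KL}(\mathbb P^u|\mathbb P^{a,m})$ by the Cameron-Martin and Girsanov formulas gives $\int_0^1|\dot\phi|^2=H|z|^2$.

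**Part 2: The weights.** We use the following fact [1, Appendix A.2]. If $\mathcal R\mathbb P^u$ is an $h$-transform with terminal function $\varphi$ and terminal density $p$, then
$$v(\cdot,1)=\nabla\log\frac p\varphi,\qquad \frac{d\overleftarrow{\mathbb P}^v}{d\mathcal R\mathbb P^u}=\frac{p_{\rm target}}{p}(X_1).$$
Here $p=\mathcal N(m/n,S(a)I_d)$, so $\nabla\log(p_{\rm target}/p)(y)=-g(a)y-\omega(a)m$.

Thus $w$ is the product of this terminal ratio and the Cameron-Martin density that removes $\phi$. It follows that $\mathbb Q$ has the endpoints of $\mathbb P^{a',\hat m}$ and an independent bridge shifted by $(1-\gamma)\phi$. Consequently,
$$K=d\,\kappa(a,a')+\frac n2\Big|\frac{\hat m}{n'}-\frac mn\Big|^2+\frac{\gamma^2}2H(a)|z|^2.\tag{8}$$

**Part 3: The regression.** Since $u(y,1)=m-\Lambda z-ay$, the target (1) equals
$$Y(y)=\hat m-a'y-(1-\gamma)\Lambda(a)z.$$
By (7), $\bar u_{i+1}=u^{a',\hat m,0}-(1-\gamma)\Lambda(a)z$. Adding a constant $z'$ to $u^{a',\hat m,0}$ gives $u^{a',\hat m+B(a')z',z'}$, which proves (3). ∎

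We record some consequences for $s_1<1+s_0$, that is, for $a^*>0$. A unit step maps $n$ to $1/s_1+ns_0/(n+s_0)$. This map is increasing, is a contraction on $[1,\infty)$, and fixes $1+a^*$. Hence, from $a_0=0$, the sequence $a_i$ is nondecreasing and stays in $[0,a^*]$. Every unit step shrinks $a^*-a_i$ by a fixed factor. On $[0,a^*]$,
$$\kappa(a,a')\asymp(a'-a)^2,\qquad\kappa(a,a')=j(a)^2(a'-a)^2\big(1+O(|a'-a|)\big),\tag{9}$$
$$F(u)\asymp d(a^*-a)^2+|m|^2,\qquad\mathcal D(u)\asymp F(u)+H(a)|z|^2.\tag{10}$$

*Proof of Proposition 3.2.* Choose $[\underline a,\bar a]\subset(a_c,a^*)$ with $\int_{\underline a}^{\bar a}j\log\Lambda>\mathcal C-\eta/2$. Let $l$ be the first index with $a_{l+1}\ge\underline a$ in the error-free run.

By (8) and (9), every step satisfies $\int_{a_i}^{a_{i+1}}j\le(1+o(1))\sqrt{\varepsilon/d}$. While $a_i\le\bar a$, this gives $\gamma_i=O(d^{-1/2})$. Each such step after $l$ therefore multiplies $|z_i|$ by $\Lambda(a_i)^{1-o(1)}$. If $a_i$ never passes $\bar a$, then $|z_i|\to\infty$. Otherwise $|z_i|\ge\exp((\eta/2-o(1))\sqrt{d/\varepsilon})$ when it does.

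For all $i>l$, (8) gives $\gamma_i|z_i|\le C$, so $|z_{i+1}|\ge\Lambda(\underline a)(|z_i|-C)$. In both cases $|z_i|$ eventually grows geometrically, and hence $\sum_i\gamma_i<\infty$. Finally, $b_i=m_i-\Lambda(a_i)z_i$ satisfies
$$b_{i+1}=(1-\gamma_i\omega(a_i))b_i+(1-\omega(a_i))\Lambda(a_i)\gamma_iz_i\qquad(i>l),$$
so it grows at most linearly. Thus $|m_i|\to\infty$, and (10) concludes the proof. ∎

### A.3 Auxiliary results

Fix $\rho>0$ and put $r=\rho d^{1/3}$. We consider one step with $a,a'\in[0,a^*]$, conditionally on the past and on the choice of $\gamma$ and $N$. Write
$$\bar W_k=\frac{W_k}{\sum_lW_l},\qquad\Omega=\Big(\sum_k\bar W_k^2\Big)^{1/2}.$$

**The weight.** Under $\mathbb P^u$, write $X_0=\sqrt{s_0}\,G^0$ and $X_1=(X_0+m)/n+G^1/\sqrt n$. Let $G^2$ be the normalized Wiener integral in the Cameron-Martin density, or a dummy variable if $\phi=0$. Then $G=(G^0,G^1,G^2)$ is standard normal in $\mathbb R^{2d+1}$, and
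$$L:=\log W=\tfrac12G^\top AG+\mu^\top G+\text{const},\qquad A=(A_0\otimes I_d)\oplus0,$$
for a symmetric $2\times2$ matrix $A_0$.

The matrix $I-A$ is the precision of $G$ under $\mathbb Q$. It depends continuously on $(a,a')$, so its eigenvalues lie in a fixed compact subset of $(0,\infty)$. The Gaussian KL formula and the multiplicity of the eigenvalues give
$$\varsigma^2:=\mathbb E|\nabla L|^2=\|A\|_F^2+|\mu|^2\asymp K,\qquad\|A\|\le\varsigma/\sqrt d.\tag{11}$$
In an eigenbasis of $A$, with eigenvalues $\lambda_l$, the second derivative of $p\mapsto\log\mathbb EW^p$ is
$$\sum_l\Big[\frac{\lambda_l^2}{2(1-p\lambda_l)^2}+\frac{\mu_l^2}{(1-p\lambda_l)^3}\Big].$$
If $K=O(r)$, then $\|A\|=o(1)$, so this expression is constant up to a factor $1+o(1)$ for bounded $p$. The function vanishes at $0$ and $1$ and has slope $K$ at $1$. Therefore
$$\log\mathbb EW^p=(1+o(1))\,p(p-1)K\qquad\text{for }K=O(r)\text{ and bounded }p.\tag{12}$$

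**The error.** The minimizer of (2) is $\xi=\sum_k\bar W_kR_k$, where $R=\int_0^1(Y(X_1)-\bar u_{i+1}(\widetilde X_t,t))\,dt$. Write $\widetilde X_t=\tau X_0+tX_1+U_t$. By (7), the integrand equals
$$\frac{a'}{1+a'\tau}\big(\tau(X_0+\hat m-n'X_1)+U_t\big).$$
The vector $X_0+\hat m-n'X_1$ is the score of $X_1$ given $X_0$ under $\mathbb Q$, so it equals $\sqrt n(\nabla_{G^1}L-G^1)$. Hence
$$R=\alpha\,(\nabla_{G^1}L-G^1)+\beta Z,\qquad\mathbb E[WR]=0.\tag{13}$$
Here $Z\sim\mathcal N(0,I_d)$ is independent of $G$. The scalars $\alpha,\beta$ are bounded, and $\beta\ge c$ when $a'\ge a_c$.

Given all $G_k$, the vector $\xi$ is Gaussian with covariance $\beta^2\Omega^2I_d$. Anderson's inequality therefore gives, for $a'\ge a_c$ and every fixed $b\in\mathbb R^d$,
$$\Pr\big(|b+\xi|<c\sqrt d\,\Omega\big)\le e^{-cd}.\tag{14}$$

**Lemma A.1 (Long steps).** *There are $K_0\ge2$ and $c_1>0$ with the following property. If $N\le e^r$, $K>K_0r$ and $a'\ge a_c$, then $|z_{i+1}|\ge c_1r$ with probability $1-O(e^{-2r})$.*

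*Proof.* Since $\sqrt{d/r}\asymp r$, it suffices by (14) to show $\Omega^2\ge c/r$. If $N\le16r$, this follows from $\Omega^2\ge1/N$. Otherwise choose $x$ with $\Pr(L>x)=16r/N$, and let $f(L)=\min\{1,e^{L-x}\}$. Gaussian integration by parts gives
$$\mathbb E\big[f'(L)|\nabla L|^2\big]=\mathbb E[f(L)T],\qquad T=G^\top AG-\operatorname{tr}A+\mu^\top G.$$
By (11) and Gaussian concentration, $|\nabla L|\ge\varsigma/2$ outside an event of probability $e^{-cd}$. By (11) and Bernstein's inequality, $\Pr(T>C\varsigma\sqrt r)\le e^{-2r}$. Also $\mathbb ET^2\le2\varsigma^2$ and $f'(L)=f(L)-\mathbf 1_{L>x}$. Hence
$$\frac{\varsigma^2}4\Big(\mathbb Ef(L)-\frac{16r}N-e^{-cd}\Big)\le C\varsigma\sqrt r\;\mathbb Ef(L)+2\varsigma e^{-r}.$$
Take $K_0$ so large that $\varsigma\ge8C\sqrt r$. For large $d$, we obtain $N\,\mathbb Ef(L)\le34r$.

By Chernoff bounds, with probability $1-O(e^{-2r})$ we have $\sum_kf(L_k)\le68r$, and at least $8r$ of the $L_k$ exceed $x$. On this event, $\Sigma=\sum_{L_k>x}e^{L_k-x}$ is at least $8r$ and has at most $68r$ terms. Thus
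$$\sum_ke^{L_k-x}\le\Sigma+68r\le10\Sigma,\qquad\sum_ke^{2(L_k-x)}\ge\frac{\Sigma^2}{68r},$$
which gives $\Omega^2\ge c/r$. ∎

**Lemma A.2 (Short steps).** *Let $K\le K_0r$. Fix $\eta>0$ and a unit vector $\nu\in\mathbb R^d$.*

*(a) For all $N$, $p\in[1,2]$ and $x\in(0,1]$, we have $\Pr(|\xi|>x)\le Cd^2N^{1/p-1}\|W\|_p/x$.*

*If in addition $N\le e^r$ and $a'\ge a_c$, then:*

*(b) $|\langle \nu,\xi\rangle|\le C\sqrt r$ with probability $1-O(e^{-2r})$.*

*(c) $|\langle \nu,\xi\rangle|\le\eta|\xi|$ with probability $1-O_\eta(r/d)$.*

*(d) $|\xi|\ge\exp(-r\psi(K/r)-\eta r)$ with probability $1-o(1/d)$.*

*Proof.* (a) The von Bahr-Esseen inequality [14] states that $\mathbb E|\sum_k\zeta_k|^p\le2\sum_k\mathbb E|\zeta_k|^p$ for independent centered variables and $p\in[1,2]$. Under the Gaussian law with density proportional to $W^p$, each coordinate of $R$ has second moment $O(1+K)$, by (11) and (13). Apply the inequality to $W_k-1$ and to each coordinate of $W_kR_k$. With $\delta=N^{1/p-1}\|W\|_p$, this gives
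$$\mathbb E\Big|\frac1N\sum_kW_k-1\Big|\le4\delta,\qquad\mathbb E\Big|\frac1N\sum_kW_kR_k\Big|\le Cd^2\delta.$$
If $|\xi|>x$, then the first absolute value exceeds $1/2$ or the second exceeds $x/2$. Markov's inequality proves the claim.

(b) We have $|\langle \nu,\xi\rangle|\le\max_k|\langle \nu,R_k\rangle|$. Each $\langle \nu,R_k\rangle$ is Gaussian with mean $O(\sqrt r)$ and variance $O(1)$. A union bound suffices.

(c) Put
$$x_k=\langle \nu,G^1_k\rangle,\qquad D_k=\langle \nu,\nabla_{G^1}L(G_k)\rangle,\qquad V_k=\bar W_k/\Omega.$$
Then $|V|=1$ and $\partial V_k/\partial x_l=D_lV_l(\mathbf 1_{k=l}-V_kV_l)$. In particular, $\|\nabla_xV\|_F\le\max_k|D_k|$. Let $\Delta=\sum_k(x_kV_k-\partial V_k/\partial x_k)$. Integrating by parts twice gives $\mathbb E\Delta^2\le\mathbb E|V|^2+\mathbb E\|\nabla_xV\|_F^2$, and direct substitution gives
$$\sum_kV_k(D_k-x_k)=-\Delta+\sum_kD_kV_k^3.$$
By (11), each $D_k$ is Gaussian with mean $O(\sqrt r)$ and variance $O(r/d)$, so $\mathbb E\max_kD_k^2=O(r)$. Together with (13), this yields $\mathbb E[\langle \nu,\xi\rangle^2/\Omega^2]=O(r)$. Markov's inequality and (14) prove (c).

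(d) By (14), it suffices to prove the bound for $\Omega$. To obtain a uniform statement, it suffices to treat sequences of steps along which $r^{-1}\log N$ and $K/r$ converge. If either limit is zero, the bound follows from $\Omega\ge N^{-1/2}$. Otherwise we may replace $r$ by $\log N$, because $r\psi(K/r)$ is nondecreasing in $r$. So let $N=e^r$ and $K/r\to x\in(0,\infty)$.

By (12) and the Gärtner-Ellis theorem, $L/r$ satisfies a large deviation principle at speed $r$ with rate function $y\mapsto(y+x)^2/(4x)$. For $0\le s<1$, it follows that
$$\Pr\big(L>r(2s\sqrt x-x-\eta)\big)\ge e^{-rs^2-o(r)}.$$
By a Chernoff bound, at least $e^{r(1-s^2)-o(r)}$ samples exceed this level, except with probability exponentially small in $r$. Then
$$\frac1{2r}\log\sum_kW_k^2\ge\frac{1-s^2}2+2s\sqrt x-x-2\eta.$$
Take $s=2\sqrt x$ if $x<1/4$, and $s$ close to $1$ otherwise. The right side is at least $\frac12+x-3\eta$ in the first case and $2\sqrt x-x-3\eta$ in the second.

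Next let $q=\min\{1,x^{-1/2}\}$. Since $\mathbb E(\sum_kW_k)^q\le N\,\mathbb EW^q$, Markov's inequality and (12) give
$$\frac1r\log\sum_kW_k\le\frac1q+(q-1)x+\eta,$$
again except with exponentially small probability. The right side is $1+\eta$ for $x\le1$ and $2\sqrt x-x+\eta$ for $x\ge1$. Subtracting gives $r^{-1}\log\Omega\ge-\psi(x)-4\eta$. Since $\eta$ is arbitrary, (d) follows. ∎

### A.4 Proof of Theorem 3.3

*Proof of statement 1.* Let $r=\rho d^{1/3}$. Since $\rho<\rho_*$, we can choose $a_c<\underline a<\bar a<a^*$ with
$$\int_{\underline a}^{\bar a}j\log\Lambda>\frac{\rho^{3/2}}4.\tag{15}$$
Put $\lambda=\Lambda(\underline a)>1$. Call a step *short* if $K_i\le K_0r$, and *long* otherwise. Call a state *trapped* if $a_i\ge\underline a$ and $|z_i|\ge c_1r$.

**Part 1: Trapped states stay trapped.** By Lemma A.1, a long step with $a_{i+1}\ge\underline a$ ends in a trapped state, except with probability $O(e^{-2r})$. For a short step from a trapped state, (8) gives $\gamma_i|z_i|=O(\sqrt r)$. Apply Lemma A.2(b) with $\nu=z_i/|z_i|$. With the same exceptional probability,
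$$|z_{i+1}|\ge\lambda|z_i|-O(\sqrt r)\ge|z_i|.$$
A union bound shows that both conclusions hold during all of the first $e^r$ steps, with probability $1-O(e^{-r})$.

**Part 2: Short steps cannot cancel the error.** Fix $\eta\in(0,1/2)$, to be chosen below. Let $i_0$ be the first index with $a_{i_0}\ge\underline a$. By (8) and (9), a short step has
$$a_{i+1}-a_i=O(\sqrt{r/d})=O(1/r).\tag{16}$$
If also $a_i\le\bar a$, then $\gamma_i=O(1/r)$, because $g(a_i)\ge g(\bar a)>0$.

If $\nu$ is a unit vector and $|\langle \nu,\xi\rangle|\le\eta'|\xi|$, then $|s\nu+\xi|\ge\sqrt{1-\eta'^2}\max\{|s|,|\xi|\}$ for all real $s$. Apply Lemma A.2(c) and (d) with $\nu$ parallel to $z_i$ and with a sufficiently small $\eta'$. For a short step with $a_i\in[\underline a,\bar a]$, we obtain
$$|z_{i+1}|\ge\max\big\{\Lambda(a_i)^{1-\eta}|z_i|,\ e^{-r\psi(K_i/r)-\eta r}\big\},\tag{17}$$
except with conditional probability $O(r/d)$. Hence (17) holds for all such steps with $i_0\le i<i_0+4r/\log\lambda$, with probability $1-O(r^2/d)=1-o(1)$.

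**Part 3: Passing $\bar a$ forces trapping.** Work on the events of Parts 1 and 2. Let $i_1\le e^r$ be the first index with $a_{i_1}>\bar a$, if there is one. Suppose that this state is not trapped.

By Part 1, no earlier state is trapped, and all steps $i_0-1\le i<i_1$ are short. In particular, $a_{i_0}=\underline a+o(1)$. Since $\psi\le1/2$, applying (17) for $4r/\log\lambda$ steps would produce a trapped state. So there are fewer steps than this, and (17) holds for all $i_0\le i<i_1$.

Put $y_i=-r^{-1}\log|z_i|$ and $\delta_i=(1-\eta)r^{-1}\log\Lambda(a_i)$. Then (17) reads
$$y_{i+1}+\delta_i\le y_i,\qquad y_{i+1}\le\psi(K_i/r)+\eta.\tag{18}$$
We now bound the contribution of each step to the integral in (15).

No state is trapped, so $y_i\ge-r^{-1}\log(c_1r)$. By (18), at most $O(\eta r+\log r)$ steps have $y_{i+1}\le\eta$. By (16), these steps contribute at most $C\eta+o(1)$, where $C$ does not depend on $\eta$.

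For every other step, (18) gives $K_i\le r\chi(y_{i+1}-\eta)$. By (8) and (9),
$$\int_{a_i}^{a_{i+1}}j\log\Lambda\le(1+o(1))\log\Lambda(a_i)\sqrt{\frac{K_i}d}\le\frac{\rho^{3/2}+o(1)}{1-\eta}\;\delta_i\sqrt{\chi(y_{i+1}-\eta)}.$$
The intervals $(y_{i+1},y_{i+1}+\delta_i)$ are disjoint by (18). They have length $O(1/r)$ and lie in $[\eta,\frac12+\eta+o(1)]$. Since $\sqrt\chi$ is uniformly continuous, (6) gives $\sum_i\delta_i\sqrt{\chi(y_{i+1}-\eta)}\le\frac14+o(1)$. Altogether,
$$\int_{\underline a}^{\bar a}j\log\Lambda\le\frac{\rho^{3/2}}{4(1-\eta)}+C\eta+o(1).$$
For small $\eta$ and large $d$, this contradicts (15).

**Part 4: The error bounds.** With probability $1-o(1)$, every state with $i\le e^r$ has $a_i\le\bar a$ or is trapped. In the first case, (10) gives $\mathcal D(u_i)\ge F(u_i)\ge cd$. In the second case, it gives $\mathcal D(u_i)\ge cr^2$. Moreover, (3) then implies $|m_{i-1}|+|m_i|\ge|z_i|\ge c_1r$, so $\max\{F(u_{i-1}),F(u_i)\}\ge cr^2$. ∎

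*Proof of statement 2.* Let $r=\rho d^{1/3}$. Since $\rho^{3/2}/4>\mathcal C$, (6) allows us to choose $y_0<1/2$ such that
$$\rho^{3/2}\int_{y(a)}^{y_0}\sqrt\chi=\int_0^aj\log_+\Lambda\tag{19}$$
defines a nonincreasing $C^1$ function $y$ on $[0,a^*]$ with $y(a^*)>0$. Let $\gamma_i$ be the largest number in $[0,1]$ with
$$d\,\kappa(a_i,a_{i+1})\le r\chi(y(a_i)).$$
This schedule is deterministic, because the recursion for $a_i$ does not involve the errors.

A step with $\gamma_i<1$ attains equality, so $a_{i+1}-a_i\asymp1/r$. There are thus $O(r)$ such steps. Choose $I=O(r)$ so that at least $r$ unit steps occur. Then $d(a^*-a_I)^2\to0$.

For a step with $\gamma_i<1$, (9) and (19) give $r(y(a_i)-y(a_{i+1}))=\log_+\Lambda(a_i)+o(1)$, uniformly in $i$. Therefore every step, including the unit steps, satisfies
$$(1-\gamma_i)\Lambda(a_i)\le\exp\big(r(y(a_i)-y(a_{i+1}))+o(1)\big).\tag{20}$$

Let $\eta=y(a^*)/2$. As long as $|m_i|,|z_i|\le1$, (8) gives $K_i\le r\chi(y(a_i))+O(1)$. Use Lemma A.2(a) and (12), with the maximizing $p$ in (5). This gives $|\xi_i|\le e^{-r(y(a_i)-\eta)}$, except with probability $e^{-\eta r+o(r)}$. Until the first exception, (3) and (20) yield
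$$|z_i|\le I\,e^{-r(y(a_i)-\eta)+o(r)}\le e^{-\eta r+o(r)},\qquad|m_i|\le B(a^*)\sum_{l\le i}|z_l|\le e^{-\eta r+o(r)}.$$
So the condition $|m_i|,|z_i|\le1$ persists. A union bound over the $I$ steps and (10) complete the proof. ∎

*Proof of statement 3.* Let $\gamma_i$ be the largest number in $[0,1]$ with $d\kappa(a_i,a_{i+1})\le1$. There are $O(\sqrt d)$ steps with $\gamma_i<1$. Choose $I=O(\sqrt d)$ so that at least $\sqrt d$ unit steps occur. Then $d(a^*-a_I)^2\to0$.

As long as $|m_i|,|z_i|\le1$, (8) and (12) give $\|W\|_2=O(1)$. By Lemma A.2(a) with $p=2$ and $N=d^{10}$, we have $|\xi_i|\le d^{-2}$ except with probability $O(1/d)$. Since $0\le\Lambda\le1$ on $[0,a^*]$, (3) gives $|z_i|\le Id^{-2}$ and $|m_i|\le2I^2d^{-2}$ until the first exception. A union bound and (10) complete the proof. ∎

### A.5 Proof of Proposition 3.4

Here $a=a^*=n-1$, $g(a)=0$ and $\omega(a)=1/2$. Put $\pi=\gamma+(1-\gamma)\theta$. By Part 2 of the proof of Proposition 3.1, the regression target at $u=u^{a,m,z}$ is
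$$(1-\pi)\,u(X_t,t)+\pi(\hat m-aX_1)+\zeta,\qquad\zeta=-(1-\gamma)\theta\Lambda z-\tfrac12(1-\pi)\gamma m.$$
The next control is therefore $(1-\pi)u+\pi u^{a,\hat m,0}+\zeta$. It has the same $a$, and
$$z'=(1-\gamma)(1-\theta B)z-\tfrac12(1-\pi)\gamma m,\qquad m'=(1-\tfrac12\pi\gamma)m+B\zeta.\tag{21}$$
Write $x=m/(2\sqrt n)$ and $h=\sqrt{2\varepsilon}\le1/2$. Then $F=x^2$ and $x_0=1$. By (8), the trust region constraint is
$$\gamma^2(x^2+Hz^2)\le h^2.\tag{22}$$
In particular, $\gamma_0=h$ and $|z_1|=(1-h)(1-\theta)h\sqrt n$. As $n\to\infty$, we have $B\to\infty$ and $H\to1$. As $n\to0$, we have $B\to0$.

**Statement 1.** For $\theta=1$, we have $z_i=0$. While $x_i>1/2$, each step gives $x_{i+1}=x_i-h/2$. Hence $I\le\lceil1/h\rceil$.

**Statement 2.** For large $n$, (21) and (22) give
$$|z'|\ge(\theta B-1)\big(|z|-h/\sqrt H\big)-h\sqrt n.$$
If $n$ is large enough in terms of $\theta$, then $|z|\ge(1-\theta)h\sqrt n/2$ implies $|z'|\ge2|z|$. This applies from $z_1$ on. By (21), the quantity $m-\Lambda z$ changes by $\gamma(\Lambda z-m/2)$ in each step, and these increments are bounded by (22). Thus $|m_i|\to\infty$.

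**Statement 3.** For $\theta=0$, (21) becomes
$$z'=(1-\gamma)(z-\gamma\sqrt n\,x),\qquad x'=x\Big(1-\frac\gamma2\big(\gamma+(1-\gamma)B\big)\Big).\tag{23}$$
Take $n$ so large that $hB\ge8$, $H\ge1/4$ and $4B\le\sqrt n$. Then $1\le|x_1|\le hB/2$ and $|z_1|\ge h\sqrt n/2$.

As long as $|z_i|\ge h\sqrt n/4$, (22) gives $\gamma_i\le8/\sqrt n$. Each such step multiplies $x_i$ by a factor in $[1-4B/\sqrt n,1]$ and changes $z_i$ by at most $2h+4hB\le6hB$. By induction, $|z_i|\ge h\sqrt n/4$ and $|x_i|\ge5/6$ for $1\le i\le\sqrt n/(24B)$. Since $B\le2\log n$, the claim follows.

**Statement 4.** Take $n<1$ so small that $B\le h$. By (23) and induction, $0<x_i\le1$ and $|z_i|\le\sqrt n\le1$. Hence
$$\operatorname{Var}(\log w_i)=2x_i^2+Hz_i^2\le3.$$
While $x_i>1/2$, the constraint (22) is active, $\gamma_ix_i\le h$ and $\gamma_i\le2h$. Then (23) gives $x_i-x_{i+1}\le\frac32h^2=3\varepsilon$. Reaching $x_I\le1/2$ therefore takes at least $1/(6\varepsilon)$ steps. ∎
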